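# SHARP WORST-CASE RATES OF SAMPLE AVERAGE APPROXIMATION FOR STRONGLY CONVEX STOCHASTIC MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sample average approximation for problems with $m$ expected objectives on a compact convex subset of $\mathbb R^n$. The integrands are convex and Lipschitz with a square-integrable constant, and their expectations are $\mu$-strongly convex. No differentiability is assumed. Let $k=\min\{m,n\}-1$, and let $\sigma$ be the largest standard deviation of a difference quotient of an integrand. We prove that, almost surely, the Hausdorff distance between the sampled and the true weakly Pareto sets is at most $\big(\frac{\sigma}{\mu}\sqrt{k/2}+o(1)\big)\sqrt{\log N/N}$, and the gap function is at most $\big(\frac{k\sigma^2}{4\mu}+o(1)\big)\log N/N$ on the whole sampled set. For all $m,n\ge2$, one fixed problem attains both constants. For $m,n\ge 2$ and integrands with a fixed Lipschitz constant $L\ge4\sigma$, no estimator has a smaller worst-case constant in Hausdorff distance. Without convexity, we show that the known rate $(\log\log N/N)^{1/4}$ under a quadratic error bound cannot be improved.

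**Key words:** *stochastic multiobjective optimization, gap function, sample average approximation, Hausdorff distance, minimax constant*

**Mathematics Subject Classification:** *90C15, 90C29, 62C20*

## 1 Introduction

Decisions in engineering, finance and machine learning often have to balance several criteria, each of which is an average over uncertain data. This leads to the problem

$$\min_{x\in X}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i(x)=\mathbb E[f_i(x,\xi)],\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and $\xi$ is a random vector with values in $\Xi$. Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the sample average approximation (SAA) of (1.1) is

$$\min_{x\in X}\ F^N(x)=(F^N_1(x),\dots,F^N_m(x)),\qquad F_i^N(x)=\frac1N\sum_{j=1}^Nf_i(x,\xi_j).\tag{1.2}$$

Let $S$ and $S_N$ be the weakly Pareto sets of (1.1) and (1.2). We use the gap function of [14, 20],

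$$\theta(x)=\sup_{y\in X}\min_{1\le i\le m}\{F_i(x)-F_i(y)\},$$

which is nonnegative on $X$ and vanishes exactly on $S$. With $d_H$ the Hausdorff distance, put

$$d_N=d_H(S_N,S),\qquad \Theta_N=\max_{x\in S_N}\theta(x),\qquad b_N=\sqrt{\frac{2\log\log N}{N}},\qquad \delta_N=\sqrt{\frac{\log N}{N}}.$$

Fliege and Xu [8] study the convergence of efficient solutions of (1.2). Bonnel and Collonge [3] prove that $d_N\to0$ for strictly convex objectives. Zhao, Chen and Yang [24] obtain rates from the law of the iterated logarithm in [2]. For Lipschitz integrands and $x_N\in S_N$, they show that $\theta(x_N)=O(b_N)$ almost surely. Under the error bound

$$\operatorname{dist}^2(x,S)\le\gamma\,\theta(x),\qquad x\in X,\tag{1.3}$$

their main result [24, Theorem 7.1] gives $\operatorname{dist}(x_N,S)=O(\sqrt{b_N})$ almost surely. They verify (1.3) for convex integrands that are strongly convex with positive probability [24, Theorem 2.4].

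Súkeník and Lampert [19] derive bounds for empirical Pareto sets from uniform convergence. Hunter and Pasupathy [10] prove a central limit theorem for the efficient set of sufficiently regular strictly convex problems. Wegel, Kovačević, Ţifrea and Yang [23] give upper and minimax lower bounds in parametric models. Li, Wang and Chen [13] bound a stationarity residual for smooth integrands.

For one strongly convex Lipschitz objective, stability gives an expected optimality gap of order $1/N$ [17]; see [11, 15] for related bounds in probability. Davis and Drusvyatskiy [5] combine stability with a covering argument to bound the error of sampled proximal mappings uniformly, at the order $\delta_N$. Such arguments can also be applied to weighted sums of the objectives. They leave open whether the logarithm is necessary, what the constant is, and whether another estimator does better.

In this paper, we answer these three questions. Suppose that the integrands are convex with a square-integrable Lipschitz constant, and that every $F_i$ is $\mu$-strongly convex. This covers the convexity hypotheses of [24, Theorem 2.4]. With $k=\min\{m,n\}-1$ and $\sigma$ defined in (2.1), we prove that almost surely

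$$\limsup_{N\to\infty}\frac{d_N}{\delta_N}\le\frac\sigma\mu\sqrt{\frac k2},\qquad\limsup_{N\to\infty}\frac{\Theta_N}{\delta_N^2}\le\frac{k\sigma^2}{4\mu}.\tag{1.4}$$

The same constants are obtained in mean and, for a bounded Lipschitz constant, in probability. For all $m,n\ge2$, we construct a problem for which both limits exist and equal the bounds. We then show, for $m,n\geq2$, that SAA is asymptotically minimax in Hausdorff distance, constant included, over problems with a fixed Lipschitz constant $L\ge4\sigma$. Finally, we sharpen the bounds of [24] without convexity and show that (1.3) alone cannot give a faster rate.

## 2 Preliminaries and Reduction to at Most $n$ Objectives

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal N_X$ for the normal cone of $X$, and $\Delta$ for the unit simplex of $\mathbb R^m$. For $\lambda\in\Delta$ and a vector function $G$, let $G_\lambda=\sum_i\lambda_iG_i$. For a function $h$ on $\Xi$ and a finite family $\mathcal H$ of such functions, let

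$$D_N(h)=\frac1N\sum_{j=1}^Nh(\xi_j)-\mathbb E[h(\xi)],\qquad D_N(\mathcal H)=\max_{h\in\mathcal H}|D_N(h)|.$$

The letter $C$ denotes a constant whose value may change.

**Definition 2.1.** A point $x\in X$ is weakly Pareto optimal for $G$ if no $y\in X$ satisfies $G_i(y)<G_i(x)$ for all $i$. The set of such points is $\operatorname{WSol}(G,X)$.

We use the following assumptions, for all $i$ and, after deleting a null set, for all $\xi$.

**(A1)** $f_i(x,\cdot)$ is measurable for each $x\in X$, and integrable for some $x_0\in X$.

**(A2)** $|f_i(x,\xi)-f_i(y,\xi)|\le\kappa(\xi)\|x-y\|$ for $x,y\in X$, where $\mathbb E[\kappa^2]\le L^2<\infty$.

**(A3)** $f_i(\cdot,\xi)$ is convex on $X$, and $F_i-\frac\mu2\|\cdot\|^2$ is convex on $X$, where $\mu>0$.

Only a first moment of $\kappa$ is listed in [24], but the results of [2] used there require the second moment. The hypotheses of [24, Theorem 2.4] imply (A3), with the product $\mu\nu$ of that theorem as modulus. Define

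$$\sigma^2=\max_i\ \sup_{x\ne y\in X}\frac{\operatorname{Var}[f_i(x,\xi)-f_i(y,\xi)]}{\|x-y\|^2}\le L^2.\tag{2.1}$$

By Minkowski's inequality, difference quotients of every $f_\lambda$ also have variance at most $\sigma^2$. The set $S_N$ is the set of minimizers of the gap function of (1.2), so it is measurable [16, Theorem 14.37]. Hence $d_N$ and $\Theta_N$ are random variables.

Under (A1)–(A3), we replace $f_i(x,\xi)$ by $\min_{y\in X}\{f_i(y,\xi)+\kappa(\xi)\|x-y\|\}$. This changes nothing on $X$ and makes the integrands convex and $\kappa(\xi)$-Lipschitz on $\mathbb R^n$. We use two standard facts.

- If $G$ has finite convex components, then $x\in\operatorname{WSol}(G,X)$ if and only if $x$ minimizes some $G_\lambda$ over $X$. For $x\in X$, the latter means $0\in\sum_i\lambda_i\partial G_i(x)+\mathcal N_X(x)$.
- Every element of $\partial F_\lambda(x)$ is the expectation of a measurable selection of $\partial f_\lambda(x,\xi)$ [18, Theorem 7.47].

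Let $x_\lambda$ be the minimizer of $F_\lambda$ over $X$, and let $e_\lambda(x)=F_\lambda(x)-F_\lambda(x_\lambda)$. Then

$$\frac\mu2\|x-x_\lambda\|^2\le e_\lambda(x),\qquad\theta(x)\le e_\lambda(x),\qquad x\in X.\tag{2.2}$$

Since $e_\lambda(x)\le L\|x-x_\lambda\|$, we have $\operatorname{diam}X\le4L/\mu$. Put

$$k=\min\{m,n\}-1,\qquad\Lambda=\{\lambda\in\Delta:\lambda\text{ has at most }k+1\text{ nonzero entries}\}.$$

Ward [22] shows that boundary points of a convex problem's efficient set are efficient for subproblems with at most $n$ objectives. We need a version of this idea along a path of problems.

**Lemma 2.2.** *Let $G,H:\mathbb R^n\to\mathbb R^m$ have convex components, and let $x$ belong to exactly one of $\operatorname{WSol}(G,X)$ and $\operatorname{WSol}(H,X)$. Then $x$ minimizes $(1-t)G_\lambda+tH_\lambda$ over $X$ for some $t\in[0,1]$ and $\lambda\in\Lambda$.*

*Proof.* Let $G^s=(1-s)G+sH$ and $T=\{s\in[0,1]:x\in\operatorname{WSol}(G^s,X)\}$. The set $T$ is closed, nonempty and different from $[0,1]$. So it contains a point $t$ that is not interior to $T$ relative to $[0,1]$.

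Among the $\lambda\in\Delta$ for which $x$ minimizes $G^t_\lambda$, choose one with smallest support $I$. There are $a_i\in\partial G_i(x)$, $a_i'\in\partial H_i(x)$ and $w\in\mathcal N_X(x)$ such that

$$\sum_{i\in I}\lambda_iv_i(t)=0,\qquad\text{where } v_i(s)=(1-s)a_i+sa_i'+w.$$

If $0$ is a convex combination of the $v_i(s)$ with weights $\lambda'$, then $x$ minimizes $G^s_{\lambda'}$. Thus the $v_i(t)$ are affinely independent, since otherwise one of them could be eliminated and $I$ would not be smallest. Hence $|I|\le n+1$.

If $|I|=n+1$, then $0$ is interior to the simplex with vertices $v_i(t)$. It then lies in the convex hull of the $v_i(s)$ for all $s$ near $t$, contrary to the choice of $t$. Therefore $|I|\le\min\{m,n\}$. □

## 3 Local Estimates of the Sampling Error

Throughout this section, (A1)–(A3) hold. For $K,\delta>0$, let $U_\lambda=\{z\in X:e_\lambda(z)\le K\delta^2\}$ and $\rho=\sqrt{8K/\mu}$. By (2.2), $U_\lambda$ has diameter at most $\rho\delta$. Let $\Pi$ be the set of tuples $\pi=(\lambda,z,z',\tau)$ with $\lambda\in\Lambda$, $z,z'\in U_\lambda$ and $\tau\in[0,1]$. Define

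$$A_\pi(\xi)=f_\lambda(z,\xi)-f_\lambda(z',\xi),$$
$$J_\pi(\xi)=(1-\tau)f_\lambda(z,\xi)+\tau f_\lambda(z',\xi)-f_\lambda((1-\tau)z+\tau z',\xi).$$

The first result is deterministic.

**Proposition 3.1.** *Let $0<c<c'$ and $K=8c^2/\mu+3$. Let $\epsilon\in(0,1)$ satisfy $(8K+4)\sqrt\epsilon\le c'(c'-c)/\mu$. If*

$$|D_N(A_\pi)|\le c\delta\|z-z'\|+\epsilon\delta^2,\qquad|D_N(J_\pi)|\le\epsilon\delta^2\qquad\text{for all }\pi\in\Pi,\tag{3.1}$$

*then $d_N\le c'\delta/\mu$ and $\Theta_N\le c'^2\delta^2/(2\mu)$.*

*Proof.* Fix $\lambda\in\Lambda$. Let $R=F^N_\lambda-F_\lambda$ and $\Phi_t=F_\lambda+tR$ for $t\in[0,1]$. Each $\Phi_t$ is convex, and $R(z)-R(z')=D_N(A_\pi)$. Let $z_t$ be any minimizer of $\Phi_t$ over $X$, so that $z_0=x_\lambda$.

We first show that $z_t\in U_\lambda$. Otherwise the segment $[x_\lambda,z_t]$ contains a point $z$ with $e_\lambda(z)=K\delta^2$, and $\Phi_t(z)\le\Phi_t(x_\lambda)$ by convexity. But (2.2) and (3.1) give

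$$\Phi_t(z)-\Phi_t(x_\lambda)\ge\big(K-c\sqrt{2K/\mu}-\epsilon\big)\delta^2\ge(K/2-1)\delta^2>0.$$

Next let $z\in U_\lambda$ and $\pi=(\lambda,z_t,z,\tau)$. Since $\Phi_t(z_t)\le\Phi_t((1-\tau)z_t+\tau z)$,

$$\tau\big(\Phi_t(z)-\Phi_t(z_t)\big)\ge\mathbb E[J_\pi]+tD_N(J_\pi)\ge\frac\mu2\tau(1-\tau)\|z-z_t\|^2-\epsilon\delta^2.$$

Taking $\tau=\sqrt\epsilon$ and using $\|z-z_t\|\le\rho\delta$, we get

$$\Phi_t(z)-\Phi_t(z_t)\ge\frac\mu2\|z-z_t\|^2-(4K+1)\sqrt\epsilon\,\delta^2.\tag{3.2}$$

Let $d=\|z_s-z_t\|$. Adding (3.2) for the pairs $(t,z_s)$ and $(s,z_t)$ gives

$$\mu d^2\le(t-s)\big(R(z_s)-R(z_t)\big)+(8K+2)\sqrt\epsilon\,\delta^2\le c\delta d+\frac{c'(c'-c)}{\mu}\delta^2.$$

Hence $\|z_s-z_t\|\le c'\delta/\mu$ for all $s,t\in[0,1]$. With $d=\|z_t-x_\lambda\|$, inequality (3.2) for $z=x_\lambda$ gives

$$e_\lambda(z_t)\le c\delta d-\frac\mu2d^2+(4K+2)\sqrt\epsilon\,\delta^2\le\frac{c^2+c'(c'-c)}{2\mu}\delta^2\le\frac{c'^2\delta^2}{2\mu}.$$

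Finally, let $x$ belong to exactly one of $S$ and $S_N$. By Lemma 2.2, $x$ is such a minimizer $z_t$ for some $\lambda\in\Lambda$ and $t\in[0,1]$. It is therefore within $c'\delta/\mu$ of both $z_0\in S$ and $z_1\in S_N$, and $\theta(x)\le e_\lambda(z_t)$. Points of $S\cap S_N$ contribute nothing to $d_N$ or $\Theta_N$. □

The next lemma shows that one linear approximation serves all weights within distance $o(\sqrt\delta)$ of each other, with error $o(\delta)$. Its proof uses the nonnegative remainder of a subgradient at the true minimizer, a device also used by Carmon, Livni and Yehudayoff [4].

**Lemma 3.2.** *For each $\lambda'\in\Lambda$ there is a measurable $\zeta_{\lambda'}:\Xi\to\mathbb R^n$ with $\|\zeta_{\lambda'}\|\le\kappa$ such that, for all $\pi\in\Pi$ and with $\omega=\|\lambda-\lambda'\|_1$,*

$$\mathbb E\,\big|A_\pi-\langle\zeta_{\lambda'},z-z'\rangle\big|\le L\rho\,\omega\delta+4K\delta^2+4L^2\omega^2/\mu.$$

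*Proof.* Choose a measurable $\zeta_{\lambda'}(\xi)\in\partial f_{\lambda'}(x_{\lambda'},\xi)$ with $-\mathbb E[\zeta_{\lambda'}]\in\mathcal N_X(x_{\lambda'})$. Put

$$B(z,\xi)=f_{\lambda'}(z,\xi)-f_{\lambda'}(x_{\lambda'},\xi)-\langle\zeta_{\lambda'}(\xi),z-x_{\lambda'}\rangle.$$

Then $B\ge0$, and $\mathbb E[B(z,\xi)]\le e_{\lambda'}(z)$ for $z\in X$. Since $F_\lambda-F_{\lambda'}$ is $L\omega$-Lipschitz, (2.2) gives, for $z\in U_\lambda$,

$$e_{\lambda'}(z)\le e_\lambda(z)+L\omega\|z-x_{\lambda'}\|\le K\delta^2+\tfrac12e_{\lambda'}(z)+L^2\omega^2/\mu.$$

Hence $\mathbb E[B(z,\xi)]\le2K\delta^2+2L^2\omega^2/\mu$, and likewise for $z'$. The assertion follows from

$$|A_\pi-\langle\zeta_{\lambda'},z-z'\rangle|\le\kappa\,\omega\|z-z'\|+B(z,\cdot)+B(z',\cdot).\qquad\square$$

We now split the sampling error into a small family of functions with variance at most $\sigma^2$ and a larger family with small mean absolute value. Let $p=3(m+2n+1)$ and $\bar\kappa_N=N^{-1}\sum_{j\le N}\kappa(\xi_j)$.

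**Lemma 3.3.** *Let $K>0$ and $\eta\in(0,1)$. There are $C>0$ and $\delta_0\in(0,1)$, depending only on $m,n,\mu,L,K,\eta$, with the following property. For each $\delta\in(0,\delta_0]$ there are nonrandom finite families $\mathcal G,\mathcal H$ of measurable functions on $\Xi$ such that:*

(a) *$|\mathcal G|\le C\delta^{-k/2}$, and each $g\in\mathcal G$ satisfies $|g|\le\kappa$ and $\operatorname{Var}[g]\le\sigma^2$;*

(b) *$|\mathcal H|\le C\delta^{-p}$, and each $h\in\mathcal H$ satisfies $|h|\le2\rho\kappa$ and $\mathbb E|h|\le\eta$;*

(c) *for every sample and every $\pi\in\Pi$,*

$$|D_N(A_\pi)|\le D_N(\mathcal G)\|z-z'\|+r_N,\qquad|D_N(J_\pi)|\le r_N,$$

*where $r_N=\delta D_N(\mathcal H)+C\delta^3(\bar\kappa_N+L)$.*

*Proof.* Subtracting $f_i(x_0,\xi)$ from $f_i(\cdot,\xi)$ leaves $A_\pi$ and $J_\pi$ unchanged, and bounds the integrands on $X$ by $4L\kappa/\mu$. Hence $A_\pi(\xi)$ and $J_\pi(\xi)$ are $C\kappa(\xi)$-Lipschitz in $\pi$. Choose a $\delta^3$-net $\Pi_0\subset\Pi$ of $\Pi$ with at most $C\delta^{-p}$ points.

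Fix $\alpha\in(0,1)$ with $8L^2\alpha^2/\mu+4L\alpha\le\eta/2$. The set $\Lambda$ is a finite union of $k$-dimensional simplices, so it has an $\alpha\sqrt\delta$-net for $\|\cdot\|_1$ with at most $C\delta^{-k/2}$ points. Also fix an $\alpha$-net of the ball of radius $\rho$ in $\mathbb R^n$.

To $\pi\in\Pi_0$ assign a pair $(\lambda',w')$, where $\lambda'$ is a net point nearest to $\lambda$ and $w'$ is a net point nearest to $w_\pi=(z-z')/\delta$. This partitions $\Pi_0$ into at most $C\delta^{-k/2}$ cells. By Lemma 3.2, every $\pi$ in the cell $(\lambda',w')$ satisfies

$$\mathbb E\,|A_\pi/\delta-\langle\zeta_{\lambda'},w'\rangle|\le L\rho\sqrt\delta+4K\delta+4L^2\alpha^2/\mu+L\alpha.\tag{3.3}$$

In each cell choose one element $\pi^0$, and put $g=A_{\pi^0}/(\delta\|w_{\pi^0}\|)$, or $g=0$ if $w_{\pi^0}=0$. These difference quotients form $\mathcal G$, and (a) holds.

For $\pi$ in the same cell, let $h_\pi=A_\pi/\delta-\|w_\pi\|g$. Then $|h_\pi|\le2\rho\kappa$. Using (3.3) for $\pi$ and $\pi^0$, together with $\|w_\pi-w_{\pi^0}\|\le2\alpha$, we obtain

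$$\mathbb E|h_\pi|\le2L\rho\sqrt\delta+8K\delta+8L^2\alpha^2/\mu+4L\alpha.$$

This is at most $\eta$ when $\delta_0$ is small. Moreover, $0\le J_\pi\le\rho\delta\kappa$ and

$$\mathbb E[J_\pi]\le(1-\tau)e_\lambda(z)+\tau e_\lambda(z')\le K\delta^2.$$

Thus $\mathcal H=\{h_\pi,\ J_\pi/\delta:\pi\in\Pi_0\}$ satisfies (b).

For $\pi\in\Pi_0$, (c) follows from $A_\pi=\|z-z'\|g+\delta h_\pi$. Passing from $\pi\in\Pi$ to a nearest point of $\Pi_0$ changes each side by at most $C\delta^3(\bar\kappa_N+L)$, because $D_N(\mathcal G)\le\bar\kappa_N+L$. □

## 4 Almost Sure Rates of Convergence of the Weakly Pareto Set

We use the maximal form of Bernstein's inequality [9]. If $V_1,\dots,V_M$ are independent and centered, with $|V_j|\le b$ and $\operatorname{Var}[V_j]\le v$, then

$$\mathbb P\Big(\max_{N\le M}\Big|\sum_{j\le N}V_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2Mv+2bt/3}\Big).\tag{4.1}$$

**Lemma 4.1.** *Let $\mathbb E[\kappa^2]<\infty$, $q>1$ and $N_r=\lceil q^r\rceil$. For large $r$, let $\mathcal F_r$ be a nonrandom family of at most $CN_r^a$ functions $g$ with $|g|\le M\kappa$ and $\operatorname{Var}[g]\le s^2$. Then, almost surely,*

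$$\limsup_{r\to\infty}\ \max_{N_{r-1}<N\le N_r}\frac{D_N(\mathcal F_r)}{\delta_{N_r}}\le qs\sqrt{2a}.$$

*Proof.* Fix $c>s\sqrt{2a}$, and choose $\beta>0$ with $c^2>a(2s^2+\frac43M\beta c)$. Put $B_r=\beta/\delta_{N_r}$.

The functions $g\mathbf 1_{\{\kappa\le B_r\}}$ have variance at most $s^2+o(1)$, uniformly over $g\in\mathcal F_r$. Apply (4.1) with $b=2MB_r$. The probability that one of their centered partial sums up to time $N_r$ exceeds $cN_r\delta_{N_r}$ in absolute value is at most

$$2CN_r^{\,a-c^2/(2s^2+\frac43M\beta c)+o(1)}.$$

This is summable in $r$, so almost surely this happens only finitely often.

The centered partial sums of $g\mathbf 1_{\{\kappa>B_r\}}$ are bounded by $M(Z_r+\mathbb E[Z_r])$, where $Z_r=\sum_{j\le N_r}\kappa(\xi_j)\mathbf 1_{\{\kappa(\xi_j)>B_r\}}$. Since $B_{r+1}/B_r\to\sqrt q>1$,

$$\sum_r\frac{\mathbb E[Z_r]}{N_r\delta_{N_r}}=\frac1\beta\,\mathbb E\Big[\kappa\sum_{r:\,B_r<\kappa}B_r\Big]\le C\,\mathbb E[\kappa^2]<\infty.$$

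Hence $Z_r+\mathbb E[Z_r]=o(N_r\delta_{N_r})$ almost surely. Now divide by $N$, use $N_r/N_{r-1}\to q$, and let $c\downarrow s\sqrt{2a}$. □

The following is the main result.

**Theorem 4.2.** *Let (A1)–(A3) hold, and let $k=\min\{m,n\}-1$. Then, almost surely,*

$$\limsup_{N\to\infty}\sqrt{\frac N{\log N}}\;d_H(S_N,S)\le\frac\sigma\mu\sqrt{\frac k2},\qquad\limsup_{N\to\infty}\frac N{\log N}\max_{x\in S_N}\theta(x)\le\frac{k\sigma^2}{4\mu}.$$

*Proof.* Fix $c'>c>\sigma\sqrt{k/2}$, and take $K,\epsilon$ as in Proposition 3.1. Choose $q>1$ with $q\sigma\sqrt{k/2}<c$. Every $h$ as in Lemma 3.3(b) satisfies

$$\mathbb E[h^2]\le2\rho\,\mathbb E[\kappa|h|]\le2\rho\sqrt\eta+4\rho^2\,\mathbb E\big[\kappa^2\mathbf 1_{\{\kappa>\eta^{-1/2}\}}\big]=:s_\eta^2.$$

Since $s_\eta\to0$ as $\eta\to0$, we can fix $\eta$ with $qs_\eta\sqrt p<\epsilon/2$.

Let $\mathcal G_r,\mathcal H_r$ be the families of Lemma 3.3 for $\delta=\delta_{N_r}$. Then $|\mathcal G_r|\le CN_r^{k/4}$ and $|\mathcal H_r|\le CN_r^{p/2}$. By Lemma 4.1 and the strong law of large numbers, almost surely, for all large $r$ and $N_{r-1}<N\le N_r$,

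$$D_N(\mathcal G_r)\le c\delta,\qquad D_N(\mathcal H_r)\le\frac{\epsilon\delta}2,\qquad C\delta^3(\bar\kappa_N+L)\le\frac{\epsilon\delta^2}2.\tag{4.2}$$

Lemma 3.3(c) now yields (3.1). Since $\delta_{N_r}\le\delta_N$, Proposition 3.1 gives $d_N\le c'\delta_N/\mu$ and $\Theta_N\le c'^2\delta_N^2/(2\mu)$. Let $c'$ decrease to $\sigma\sqrt{k/2}$ along a sequence. □

**Remark 4.3.** In the setting of [24, Theorem 2.4], Theorem 4.2 improves the distance rate from $(\log\log N/N)^{1/4}$ to $(\log N/N)^{1/2}$, and the gap rate from $(\log\log N/N)^{1/2}$ to $\log N/N$. It also shows that every point of $S$ is approximated at this rate. For $m=1$ or $n=1$ it gives $d_N=o(\delta_N)$, and we make no claim of sharpness in those cases.

## 5 Rates of Convergence of the Weakly Pareto Set in Mean

No additional moment is needed for convergence in mean.

**Theorem 5.1.** *Let (A1)–(A3) hold. Then*

$$\limsup_{N\to\infty}\frac{\mathbb E[d_N^2]}{\delta_N^2}\le\frac{k\sigma^2}{2\mu^2},\qquad\limsup_{N\to\infty}\frac{\mathbb E[\Theta_N]}{\delta_N^2}\le\frac{k\sigma^2}{4\mu}.$$

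*Proof.* By Theorem 4.2 and the reverse Fatou lemma, it suffices to show that $(d_N^2+\Theta_N)/\delta_N^2$ is uniformly integrable. For measurable $E\subset\Xi$, put

$$W_N(E)=\max_i\sup_{x,y\in X}\frac{\big|D_N\big((f_i(x,\cdot)-f_i(y,\cdot))\mathbf 1_E\big)\big|}{\|x-y\|+\delta_N},\qquad W_N=W_N(\Xi).$$

If $\lambda\in\Delta$ and $z$ minimizes $F_\lambda^N$ over $X$, then

$$\frac\mu2\|z-x_\lambda\|^2\le e_\lambda(z)\le W_N(\|z-x_\lambda\|+\delta_N).$$

Hence $d_N^2+\Theta_N\le C(W_N^2+\delta_N^2)$.

Take a $\delta_N^2$-net of $X$ with at most $CN^n$ points. Let $\mathcal F_E$ consist of the difference quotients of the $f_i$ between net points, multiplied by $\mathbf 1_E$. It has at most $CN^{2n}$ members, each bounded by $\kappa\mathbf 1_E$. When $\delta_N\le1/2$,

$$W_N(E)\le D_N(\mathcal F_E)+2\delta_N\Big(\frac1N\sum_{j\le N}(\kappa\mathbf 1_E)(\xi_j)+\mathbb E[\kappa\mathbf 1_E]\Big).$$

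Symmetrize, apply Hoeffding's inequality and a union bound conditionally on the sample, and then use Jensen's inequality. For $s\in\{2,4\}$ this gives

$$\mathbb E[W_N(E)^s]\le C\delta_N^s\,\mathbb E[\kappa^s\mathbf 1_E],$$

with $C$ independent of $N$ and $E$.

Now $W_N\le W_N(\{\kappa\le T\})+W_N(\{\kappa>T\})$. After division by $\delta_N$, the first term is bounded in $L^4$ for each $T$. The second tends to zero in $L^2$ as $T\to\infty$, uniformly in $N$. Therefore $W_N^2/\delta_N^2$ is uniformly integrable. □

## 6 Rates of Convergence of the Weakly Pareto Set in Probability

Fix $m,n$ and $\mu,\sigma,L>0$. Let $\mathcal P$ be the class of all problems (1.1) that satisfy (A1)–(A3) with $\kappa\equiv L$ and for which the quantity in (2.1) is at most $\sigma^2$. Sections 3–5 remain valid when $\sigma$ is only an upper bound.

**Theorem 6.1.** *For every $t>0$,*

$$\sup_{\mathcal P}\ \mathbb P\Big(d_N>\frac{t\delta_N}\mu\ \text{ or }\ \Theta_N>\frac{t^2\delta_N^2}{2\mu}\Big)\le N^{\frac k4-\frac{t^2}{2\sigma^2}+o(1)}.$$

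*Proof.* Fix $0<c<t$, and take $K,\epsilon$ from Proposition 3.1 with $c'=t$. Apply Lemma 3.3 with $\delta=\delta_N$. Each $h\in\mathcal H$ has $\mathbb E[h^2]\le2\rho L\eta$. By (4.1), uniformly over $\mathcal P$,

$$\mathbb P\big(D_N(\mathcal G)>c\delta_N\big)\le N^{\frac k4-\frac{c^2}{2\sigma^2}+o(1)},\qquad\mathbb P\Big(D_N(\mathcal H)>\frac{\epsilon\delta_N}2\Big)\le N^{\frac p2-\frac{\epsilon^2}{16\rho L\eta}+o(1)}.$$

Choose $\eta$ so small that the second exponent is below the first. The last inequality of (4.2) holds for large $N$, since $\bar\kappa_N=L$. So (3.1) holds outside these two events. Apply Proposition 3.1 and let $c\uparrow t$. □

## 7 Sharpness of the Rates and Minimax Optimality

Throughout this section, $m,n\ge2$ and $L\ge4\sigma$. Maxima of affine functions switched by independent signs underlie the lower bounds of Feldman [6]. Related constructions show that subdifferentials need not converge uniformly (Tian and Royset [21]; Areces, Duchi and Sommers [1]). We arrange such pieces along the weakly Pareto set, with the density permitted by Lemma 3.3.

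It suffices to treat $m=n=k+1$, since we may repeat an objective and place $X$ in a coordinate subspace. We may also take $\mu=\sigma=1$. Indeed, replacing $X$ by $(\sigma/\mu)X$ and $f_i(x,\xi)$ by $(\sigma^2/\mu)f_i(\mu x/\sigma,\xi)$ multiplies distances by $\sigma/\mu$, gaps by $\sigma^2/\mu$, and difference quotients by $\sigma$.

For $l\ge1$, consider the disjoint open boxes

$$Q_l=\frac1{3k}\Big[\Big(\frac1{l+1},\frac1l\Big)\times(0,1)^{k-1}\Big].$$

Let $Y_l$ consist of the points of $2^{-l}\mathbb Z^k$ at distance at least $2^{-l}$ from the complement of $Q_l$, and let $Y=\bigcup_lY_l$. Then $|Y_l|=2^{kl+o(l)}$. Each $y\in Y_l$ is at distance at least $2^{-l}$ from the other points of $Y$, has positive coordinates, and satisfies $\|y\|_1\le1/3$.

Let $\xi=(\xi^y)_{y\in Y}$ have independent coordinates in $\{-1,1\}$. It can be encoded in one real random variable by ternary digits. Let $X$ be the closed unit ball of $\mathbb R^{k+1}$, write $x=(u,v)\in\mathbb R^k\times\mathbb R$, and define

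$$\phi(x,\xi)=\sup_{y\in Y}\Big\{\langle y,u\rangle-\tfrac12\|y\|^2+\xi^yv\Big\},$$
$$f_i(x,\xi)=\tfrac12\|x\|^2+\phi(x,\xi)-u_i\quad(1\le i\le k),\qquad f_{k+1}(x,\xi)=\tfrac12\|x\|^2+\phi(x,\xi).\tag{7.1}$$

For $y\in Y_l$, let $Z_y=\{(u,v):\|u-y\|<2^{-l}/4,\ |v|<4^{-l}/8\}$. This is an open subset of $X$.

**Lemma 7.1.** (a) *If $|\mathbb E[\xi^y]|\le1/10$ for all $y$, then problem (7.1) belongs to $\mathcal P$ with $\mu=\sigma=1$ and $L=4$.*

(b) *Consider (7.1) under any distribution of sign vectors, possibly an empirical one. Let $y\in Y_l$, and let $\beta_y$ be the mean of $\xi^y$. Every weakly Pareto point in $Z_y$ has $v=-\beta_y$. If $|\beta_y|<4^{-l}/8$, then $(y,-\beta_y)$ is weakly Pareto optimal.*

*Proof.* (a) The integrands are $1$-strongly convex and $4$-Lipschitz on $X$. It remains to show that $\operatorname{Var}[\phi(x',\xi)-\phi(x,\xi)]\le\|x'-x\|^2$. By bounded convergence, we may replace $Y$ by a finite subset.

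For given $x$, put $a_y=\langle y,u\rangle-\frac12\|y\|^2$. Let $s=1$ if $v\ge0$, and $s=-1$ otherwise. Choose a maximizer $y^*$ in the definition of $\phi$, preferring one with $\xi^{y^*}=s$ and breaking other ties by a fixed order. Then $\zeta(x,\xi)=(y^*,\xi^{y^*})$ is a measurable subgradient selection. Let

$$I=\{y:a_y\ge\max_{y'}a_{y'}-2|v|\}.$$

If $|I|=1$, then $y^*$ is nonrandom, and the covariance matrix of $\zeta(x,\xi)$ has trace at most $1$.

If $|I|\ge2$, then $\xi^{y^*}=s$ whenever $\xi^y=s$ for some $y\in I$. Hence $\mathbb P(\xi^{y^*}\ne s)\le0.55^2<1/3$, so $\operatorname{Var}[\xi^{y^*}]\le8/9$. Since $\|y^*\|^2\le1/9$, the trace is again at most $1$.

The claim follows from Minkowski's inequality and

$$\phi(x',\xi)-\phi(x,\xi)=\int_0^1\langle\zeta(x+t(x'-x),\xi),x'-x\rangle\,dt.$$

(b) For $(u,v)\in Z_y$ and $y'\in Y\setminus\{y\}$,

$$a_y-a_{y'}=\tfrac12\|u-y'\|^2-\tfrac12\|u-y\|^2\ge4^{-l}/4>2|v|.$$

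So $y$ attains the supremum for every $\xi$. On $Z_y$, the $\lambda$-weighted mean objective therefore has gradient

$$\big(u+y-(\lambda_1,\dots,\lambda_k),\ v+\beta_y\big).$$

This gives the first assertion. For the second, take $\lambda_i=2y_i$ for $i\le k$, which is admissible because $\|y\|_1\le1/3$. □

For large $N$, let $l=l(N)$ be the largest integer with $4^{-l}/8\ge N^{-1/2}\log N$. Then

$$M_N:=|Y_{l(N)}|=N^{k/4+o(1)}.$$

Write $\bar\xi^y_N$ for the sample mean of the coordinate $\xi^y$.

**Theorem 7.2.** *Let $m,n\ge2$ and $L\ge4\sigma$. There is a problem in $\mathcal P$, with $\mu$-strongly convex integrands, such that almost surely*

$$\lim_{N\to\infty}\frac{d_N}{\delta_N}=\frac\sigma\mu\sqrt{\frac k2},\qquad\lim_{N\to\infty}\frac{\Theta_N}{\delta_N^2}=\frac{k\sigma^2}{4\mu}.$$

*Moreover, $\mathbb P(d_N>t\delta_N/\mu)=N^{k/4-t^2/(2\sigma^2)+o(1)}$ for every $t>\sigma\sqrt{k/2}$.*

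*Proof.* Take (7.1) with unbiased signs. The upper bounds are Theorems 4.2 and 6.1.

By Jensen's inequality, $\mathbb E[\phi((u,v),\xi)]$ is at least the nonrandom value $\phi((u,0),\xi)$. Thus $F_i(u,v)-F_i(u,0)\ge v^2/2$ for every $i$. It follows that $\theta(u,v)\ge v^2/2$ and $S\subset\{v=0\}$.

Let $V_N=\max_{y\in Y_l}|\bar\xi^y_N|$. By Hoeffding's inequality, $V_N<N^{-1/2}\log N$ outside an event of probability at most $2M_Ne^{-(\log N)^2/2}$. Outside that event, Lemma 7.1(b) gives $(y,-\bar\xi_N^y)\in S_N$ for all $y\in Y_l$. Hence

$$d_N\ge V_N,\qquad\Theta_N\ge V_N^2/2.$$

For fixed $t>0$, the normal approximation of binomial tails [7, Chapter VII] gives $\mathbb P(|\bar\xi_N^y|>t\delta_N)=N^{-t^2/2+o(1)}$. By independence,

$$\mathbb P(V_N\le t\delta_N)=\big(1-N^{-t^2/2+o(1)}\big)^{M_N}.$$

For $t<\sqrt{k/2}$ this is summable in $N$, and the Borel–Cantelli lemma gives both almost sure lower bounds. For $t>\sqrt{k/2}$ it gives $\mathbb P(V_N>t\delta_N)=N^{k/4-t^2/2+o(1)}$. □

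**Remark 7.3.** By Fatou's lemma, the same problem attains both constants of Theorem 5.1. It also shows that the bound $d_N=O(b_N)$, which the law of the iterated logarithm might suggest, is false under (A1)–(A3).

An estimator $\widehat S_N$ is any rule that assigns a nonempty compact subset of $\mathbb R^n$ to $X$, the integrands and the sample, measurably in the sample. We bound its error by many simultaneous two-point tests, following the approach of Korostelev [12] to regression in the uniform norm.

**Theorem 7.4.** *Let $m,n\ge2$ and $L\ge4\sigma$.*

(i) *If $0<t<\sigma\sqrt{k/2}$, then*

$$\lim_{N\to\infty}\inf_{\widehat S_N}\sup_{\mathcal P}\mathbb P\big(d_H(\widehat S_N,S)\ge t\delta_N/\mu\big)=1.$$

(ii) *The SAA set $S_N$ is asymptotically minimax:*

$$\lim_{N\to\infty}\frac N{\log N}\inf_{\widehat S_N}\sup_{\mathcal P}\mathbb E[d_H^2(\widehat S_N,S)]=\lim_{N\to\infty}\frac N{\log N}\sup_{\mathcal P}\mathbb E[d_N^2]=\frac{k\sigma^2}{2\mu^2}.$$

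*Proof.* (i) Normalize $\mu=\sigma=1$ and put $\beta=t\delta_N$. For $s\in\{-1,1\}^{Y_l}$, consider (7.1) with $\mathbb E[\xi^y]=s_y\beta$ for $y\in Y_l$ and $\mathbb E[\xi^y]=0$ otherwise. Let $S(s)$ be its weakly Pareto set. For large $N$, these problems lie in $\mathcal P$ and $3\beta<4^{-l}/8$.

Suppose that $s_y\ne s'_y$. By Lemma 7.1(b), $(y,-s_y\beta)\in S(s)$. The open ball of radius $2\beta$ around this point lies in $Z_y$, so by the same lemma it misses $S(s')$. Hence $d_H(S(s),S(s'))\ge2\beta$. An estimator with error less than $\beta$ therefore determines $s$.

Give $s$ the uniform prior. The posterior factorizes over $y\in Y_l$, and an optimal guess of $s_y$ is the sign of $\bar\xi_N^y$. So any rule recovers $s$ with probability at most $(1-\alpha_N)^{M_N}$. Here $\alpha_N$ is the probability that the average of $N$ independent signs with mean $\beta$ is negative.

A sign sequence with average $-b\in[-N^{-1/2},0)$ has likelihood ratio, relative to unbiased signs,

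$$(1-\beta^2)^{N/2}\Big(\frac{1-\beta}{1+\beta}\Big)^{Nb/2}=N^{-t^2/2+o(1)},$$

uniformly in $b$. By the central limit theorem, the set of these sequences has probability bounded away from zero under unbiased signs. Thus $\alpha_N\ge N^{-t^2/2+o(1)}$ and $M_N\alpha_N\to\infty$. The probability of recovery tends to zero, which proves (i).

(ii) The lower bound follows from (i). For the upper bound, fix $t_1>\sigma\sqrt{k/2}$, and choose $t_2>t_1$ with $k/4-t_2^2/(2\sigma^2)<-2$. Since $d_N\le4L/\mu$,

$$\mu^2\,\mathbb E[d_N^2]\le t_1^2\delta_N^2+t_2^2\delta_N^2\,\mathbb P\Big(d_N>\frac{t_1\delta_N}\mu\Big)+16L^2\,\mathbb P\Big(d_N>\frac{t_2\delta_N}\mu\Big).$$

By Theorem 6.1, the last two terms are $o(\delta_N^2)$ uniformly over $\mathcal P$. Let $t_1\downarrow\sigma\sqrt{k/2}$. □

## 8 Rates of Convergence under the Error Bound Condition Alone

We now drop (A3). Define

$$\mathcal T=\{(x,y)\in S\times S:F(y)\le F(x)\},\qquad\sigma_0^2=\max_i\max_{(x,y)\in\mathcal T}\operatorname{Var}[f_i(x,\xi)-f_i(y,\xi)].$$

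We use the law of the iterated logarithm in [2, Lemma 1]. Let $h(\cdot,\xi)$ be Lipschitz on a compact subset $T$ of a Euclidean space. If its Lipschitz constant and its value at one point are square integrable, then almost surely

$$\limsup_{N\to\infty}\ b_N^{-1}\max_{w\in T}|D_N(h(w,\cdot))|\le\max_{w\in T}\operatorname{Var}[h(w,\xi)]^{1/2}.\tag{8.1}$$

**Theorem 8.1.** *Let (A1) and (A2) hold. Then $\limsup_N\Theta_N/b_N\le\sigma_0$ almost surely. If (1.3) also holds, then almost surely*

$$\limsup_{N\to\infty}\ b_N^{-1}\max_{x\in S_N}\operatorname{dist}^2(x,S)\le\gamma\sigma_0.$$

*Proof.* Let $x_N\in S_N$ attain $\Theta_N$, and let $y_N$ attain the supremum defining $\theta(x_N)$. Since $x_N\in S_N$, some $i$ satisfies $F_i^N(y_N)\ge F_i^N(x_N)$. Hence

$$\Theta_N\le F_i(x_N)-F_i(y_N)\le\max_j\big|D_N\big(f_j(x_N,\cdot)-f_j(y_N,\cdot)\big)\big|.\tag{8.2}$$

By (8.1) on $X\times X$, we have $\Theta_N\to0$ almost surely. So every cluster point $(x,y)$ of $(x_N,y_N)$ satisfies $\theta(x)=0$ and $F(y)\le F(x)$. This forces $y\in S$, and thus $(x,y)\in\mathcal T$.

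For each $\eta>0$, the pairs $(x_N,y_N)$ therefore lie eventually in the closed $\eta$-neighborhood of $\mathcal T$ in $X\times X$. On that set, the standard deviations of the differences in (8.2) are at most $\sigma_0+2L\eta$. Apply (8.1) there and let $\eta\downarrow0$ along a sequence. The second assertion follows from (1.3). □

**Remark 8.2.** In [24, Theorem 7.1], the place of $\sigma_0$ is taken by $2\max_i\sup_{x\in X}\operatorname{Var}[f_i(x,\xi)]^{1/2}$, which is never smaller. If $\mathcal T$ is the diagonal of $S\times S$, then $\sigma_0=0$ and $\Theta_N=o(b_N)$.

**Example 8.3.** Let $X=[0,1]$, $f_1(x,\xi)=x^2(1-x)+\xi x$ and $f_2(x,\xi)=-x$, where $\xi$ is an unbiased sign. Comparison with the point $1$ gives $\theta(x)\ge x^2(1-x)$. It follows that $S=\{0,1\}$, $\sigma_0=1$, and (1.3) holds with $\gamma=2$.

Suppose that the sample mean $\bar\xi_N$ is positive, and put $x_N=\bar\xi_N^{1/2}$. Since

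$$F_1^N(y)-F_1^N(1)=(1-y)(y^2-\bar\xi_N),$$

no $y>x_N$ improves the first sampled objective. No $y\le x_N$ improves the second. Thus $x_N\in S_N$, and the classical law of the iterated logarithm gives, almost surely,

$$\limsup_{N\to\infty}\frac{\Theta_N}{b_N}=1=\sigma_0,\qquad\limsup_{N\to\infty}\ b_N^{-1}\max_{x\in S_N}\operatorname{dist}^2(x,S)\ge1.$$

So the gap constant of Theorem 8.1 is attained, and (A3) cannot be replaced by (1.3) in Theorem 4.2.

## 9 Conclusions

For convex Lipschitz integrands with a square-integrable Lipschitz constant and strongly convex expectations, we have determined the worst-case almost sure error of SAA, including its leading constant, whenever $m,n\ge2$. The constant depends on the size of the problem only through $\min\{m,n\}-1$. For a fixed Lipschitz constant $L\ge4\sigma$, no estimator improves it in Hausdorff distance. The results are asymptotic in $N$ with $m$ and $n$ fixed. It remains open to find the corresponding constants when strong convexity is replaced by uniform convexity of higher order.
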